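# CAN A RETARD SLOW DOWN STEEPEST DESCENT? THE LONGEST AND SHORTEST STEPLENGTH STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method with retards solves a symmetric positive definite system $Ax=b$ using, at each iteration, one of the last $m+1$ steepest descent steplengths. We ask whether this freedom can make it slower than steepest descent from the same point, and we analyze the strategies that always take the longest or the shortest of these steplengths. If $A$ has two distinct eigenvalues, no strategy has a worse convergence factor than steepest descent. In that case the two extremal strategies converge R-superlinearly from almost every point unless $m$ or $m+1$ is a perfect square, when they converge only linearly. A third eigenvalue changes the answer. Suppose that the gap between the two smallest eigenvalues exceeds neither the gap between the two largest nor one twentieth of the width of the spectrum. Then, for every $m\ge1$, the longest strategy converges on an open set of initial points with factor exactly $(\kappa-1)/(\kappa+1)$, the worst that any strategy can have. The mirror statement holds for the shortest strategy. For the one-dimensional discrete Laplacian of order 1000, each of them needs, on an open set, asymptotically more than 1.97 times as many iterations as steepest descent.

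**Key words.** gradient method with retards, steepest descent, Kantorovich bound, R-superlinear convergence, invariant interval

**AMS subject classifications.** 65F10, 65K05, 37E05

## 1. Introduction.

Let $A$ be a real symmetric positive definite (SPD) $n\times n$ matrix with distinct eigenvalues $\sigma_1<\dots<\sigma_p$, $p\ge2$. Write
$$g(x)=Ax-b,\qquad \lambda(x)=\frac{g(x)^tg(x)}{g(x)^tAg(x)},\qquad g_k=g(x_k).$$
To solve $Ax=b$, Friedlander, Martínez, Molina, and Raydan [7] introduced the iteration
$$x_{k+1}=x_k-\lambda(x_{\nu(k)})\,g_k,\qquad \bar k\le\nu(k)\le k,\qquad \bar k=\max\{0,k-m\},\tag{1.1}$$
and proved that it converges for every choice of the retards. Steepest descent is the case $m=0$, and $\nu(k)=k-1$ gives the method of Barzilai and Borwein [2]. Two of the strategies proposed in [7], numbered (3.5) and (3.6) there, select a steplength by its value:
$$\lambda(x_{\nu(k)})=\max\{\lambda(x_{\bar k}),\dots,\lambda(x_k)\},\tag{L}$$
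$$\lambda(x_{\nu(k)})=\min\{\lambda(x_{\bar k}),\dots,\lambda(x_k)\}.\tag{S}$$

In the last column of [7, Table 3.1], where $m=5$, steepest descent takes 414 iterations, (S) takes 210, and (L) takes 503. Strategy (L) is the only one in that column that loses to steepest descent. This suggests our question: *can a retard make the convergence slower than that of steepest descent, on a whole open set of initial points?*

We measure convergence by the *factor* $\limsup_k\|g_k\|^{1/k}$, and we put
$$\kappa=\sigma_p/\sigma_1,\qquad c=\frac{\kappa-1}{\kappa+1}.$$
Akaike [1] proved that steepest descent settles into a zigzag of period two, whose factor is at most $c$; see also [10]. The Barzilai–Borwein method and cyclic strategies can be superlinear in small dimensions [2, 3, 4]. Yang and Yuan [11] showed that the worst factor of the Barzilai–Borwein method is $c$. It is attained on an exceptional orbit, on which the two extreme components of the gradient are exactly balanced [9, 11]. Li, Jiang, and Hong [8] found open families of problems with $n\ge4$ on which that method is not superlinear. Dai and Yang [5] designed a steplength that tends to $2/(\sigma_1+\sigma_p)$, but it is not of the form (1.1).

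For (L) and (S) we know only results that apply to all strategies, such as the R-linear convergence in [3]. We know of no earlier example of a strategy (1.1) that is slower than steepest descent, or that attains $c$, on an open set.

In section 2 we show that the answer to our question is negative for $p=2$, and we solve (L) and (S) exactly in that case. The outcome depends on the distance from $2m+1$ to twice a square. In section 3 we show that the answer is positive for $p\ge3$ under a gap condition. An eigenvalue close to the appropriate end of the spectrum traps the iteration at the worst possible rate, even when $m$ gives superlinear convergence in the plane. Section 4 covers preconditioning, and section 5 lists what remains open. Arithmetic is exact throughout.

## 2. Convergence analysis.

As in [1], we follow the spectral weights of the gradient. Put
$$X=\frac{2A-(\sigma_1+\sigma_p)I}{\sigma_p-\sigma_1},\qquad K=\frac1c,\qquad a_k=\frac{g_k^tXg_k}{g_k^tg_k},\qquad \beta_k=a_{\nu(k)}.$$
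The distinct eigenvalues of $X$ are $-1=\xi_1<\dots<\xi_p=1$. Let $w_i^k$ be the squared norm of the projection of $g_k$ on the $i$th eigenspace. Then
$$\lambda(x_k)=\frac{2}{(\sigma_p-\sigma_1)(K+a_k)},\qquad g_{k+1}=\frac{\beta_kI-X}{K+\beta_k}\,g_k,\qquad w_i^{k+1}=\Big(\frac{\xi_i-\beta_k}{K+\beta_k}\Big)^2w_i^k.\tag{2.1}$$

We first check that $c$ is the worst possible factor. This auxiliary bound is due to [11] for the Barzilai–Borwein method, and we borrow the weighted geometric mean from there.

**LEMMA 2.1.** *Every sequence generated by (1.1) has factor at most $c$.*

*Proof.* We may assume that no $g_k$ vanishes. Fix $1<M<K$, and define
$$h_0^\pm=g_0,\qquad h_{k+1}^\pm=\Big(I-\frac{MI\pm X}{M\pm\beta_k}\Big)h_k^\pm .$$
By (2.1), $h_k^\pm$ is a nonzero multiple of $g_k$. Hence $\{h_k^\pm\}$ is the gradient sequence of (1.1), with the same retards, for the SPD matrix $MI\pm X$. It tends to zero by [7, Theorem 2.1]. So there is a constant $C$ such that, for both signs,
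$$\|g_k\|\le C\prod_{j<k}\frac{M\pm\beta_j}{K+\beta_j}.$$
Take the geometric mean of these two bounds with weights $(1\pm M/K)/2$. The corresponding arithmetic mean of $M\pm\beta$ is $(M/K)(K+\beta)$. Therefore $\|g_k\|\le C(M/K)^k$, and we let $M\downarrow1$. ∎

From now on we assume $w_1^0,w_p^0>0$. By induction, $|a_k|<1$ and $w_1^k,w_p^k>0$ for all $k$. Define
$$u_k=\tfrac12\log(w_p^k/w_1^k),\qquad v_k=\operatorname{artanh}a_k.$$
Then (2.1) gives
$$u_{k+1}=u_k-2v_{\nu(k)}.\tag{2.2}$$
For $p=2$ we have $v_k=u_k$, and (2.2) is the kind of logarithmic recurrence used in [2, 4].

Two observations will be used repeatedly.

* *Reflection.* Strategy (L) takes $v_{\nu(k)}=\min\{v_{\bar k},\dots,v_k\}$, and (S) takes the maximum. Up to a common factor, the weights generated by (S) for $X$ are those generated by (L) for $-X$. The quantities $a_k,\beta_k,u_k,v_k$ change sign.
* *Restart.* For (L), call $k$ a *record* if $v_k=\min\{v_{\bar k},\dots,v_k\}$. After a record the method proceeds as if $x_k$ were the initial point, because any later window that contains an index less than $k$ also contains $k$.

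For $|t|<1$ put
$$c(t)=\Big(\frac{1-t^2}{K^2-t^2}\Big)^{1/2}.$$
Thus $c(0)=c$, and $c(t)<c$ for $t\ne0$.

**THEOREM 2.1.** *Let $p=2$. Steepest descent has factor $c(a_0)$, and every strategy (1.1) started at the same point has factor at most $c(a_0)$.*

*Proof.* Let $U=|u_0|$. If $U=0$, all $a_k$ vanish and $\|g_k\|=c^k\|g_0\|$. Assume $U>0$. By (2.2), *every $u_k$ is an odd multiple of $u_0$*, so $|u_k|\ge U$.

Let $\varphi(v)=\log(K\cosh v+\sinh v)$. This function is convex and $|\varphi'|<1$. By (2.1), a step with $v=u_{\nu(k)}$ multiplies
$$\sqrt{w_1}\ \text{ by }\ e^{v-\varphi(v)},\qquad \sqrt{w_2}\ \text{ by }\ e^{-v-\varphi(v)}.\tag{2.3}$$
Let $\bar\varphi+sv$ be the affine function that agrees with $\varphi$ at $\pm U$. Then $|s|<1$ and $e^{-\bar\varphi}=c(a_0)$. Steepest descent has $u_k=(-1)^ku_0$, so two of its steps multiply $\|g_k\|$ by $e^{-2\bar\varphi}$.

For any strategy, convexity gives $\varphi(v)\ge\bar\varphi+sv$ at every step, since $|v|\ge U$. Hence each step multiplies $w_1^{(1+s)/4}w_2^{(1-s)/4}$ by at most $e^{-\bar\varphi}$, and
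$$\min_i\sqrt{w_i^j}\le e^{-j\bar\varphi}\|g_0\|\qquad\text{for all }j.$$

Given $k$, let $j\le k$ be the last index with $u_j<0$, or $j=0$ if there is none. Then $\sqrt{w_2^j}\le e^{-j\bar\varphi}\|g_0\|$. Each of the next $m+1$ steps multiplies $\sqrt{w_2}$ by at most $\kappa$. Each later step before time $k$ has $v>0$, and multiplies it by at most $e^{-(1+s)v-\bar\varphi}\le e^{-\bar\varphi}$. Thus $\sqrt{w_2^k}=O(e^{-k\bar\varphi})$. The argument for $w_1$ is the same with the signs reversed. ∎

We now solve the extremal strategies. For $m\ge0$, let $j$ be the integer nearest to $\sqrt m$, and set
$$r=|2m+1-2j^2|,\qquad \ell=\begin{cases}m+j+1,&m<j^2,\\ m+j+2,&m\ge j^2.\end{cases}\tag{2.4}$$
The integer $r$ is odd, and $r=1$ exactly when $m$ or $m+1$ is a perfect square.

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $r$ | 1 | 1 | 3 | 1 | 1 | 3 | 5 | 3 | 1 | 1 | 3 |
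| $\ell$ | 2 | 4 | 5 | 6 | 8 | 9 | 10 | 11 | 12 | 14 | 15 |

**LEMMA 2.2.** *Let $z_0=-1$ and $z_{k+1}=z_k-2\min\{z_{\bar k},\dots,z_k\}$. Then $z_1,\dots,z_{\ell-1}$ are positive, $z_\ell=-r$, and $z_{k+\ell}=rz_k$ for all $k\ge0$.*

*Proof.* The minimum is $z_0$ in the first $m+1$ steps, so $z_k=2k-1$ for $k\le m+1$. Put $R_i=2m+1-2i^2$. The inequality $R_i\le2i+1$ is equivalent to $m\le i(i+1)$. Hence it first holds at $i=j$. Note also that $j\le m$.

We claim that $z_{m+1+i}=R_i$ for $0\le i\le j$. This is true for $i=0$. If it is true up to $i$, the window at time $m+1+i$ consists of
$$2i+1,\ 2i+3,\ \dots,\ 2m+1,\quad R_1,\ \dots,\ R_i .$$
For $i<j$ we have $R_1>\dots>R_i>2i+1$. The minimum is then $2i+1$, and the next term is $R_i-2(2i+1)=R_{i+1}$. This proves the claim.

For $i=j$ the minimum is the current term $R_j$. If $R_j<0$, that is, if $m<j^2$, we have reached $z_\ell=-r$. Otherwise the next term is $z_\ell=-R_j=-r$. In both cases $\ell\ge m+2$, so $\ell$ is a record. The last assertion follows by restart and homogeneity. ∎

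**THEOREM 2.2.** *Let $p=2$ and $a_0\ne0$, and use (L) or (S).*

(i) *If $m$ or $m+1$ is a perfect square, the steplengths have period $\ell$ from $k=1$ on, and the factor lies in $(0,c)$.*

(ii) *Otherwise the convergence is R-superlinear, with R-order exactly $r^{1/\ell}$. That is, for large $k$, $\log(1/\|g_k\|)$ lies between two positive multiples of $r^{k/\ell}$.*

*Proof.* Consider (L), and let $U=|u_0|$. If $u_0>0$, then $u_1=-U$ and $1$ is a record. So we may assume $u_0=-U$, and then $u_k=Uz_k$.

If $r=1$, the sequence $\{u_k\}$ is periodic. By (2.3), $\|g_{k+\ell}\|/\|g_k\|$ is a positive constant. The factor is less than $c$ by Theorem 2.1.

Let $r\ge3$. We have $v-\varphi(v)=2\min\{v,0\}+O(1)$. The block of $\ell$ steps that starts at time $i\ell$ has $m+1$ steps with $v=-r^iU$, and its other steps have $v>0$. Also $w_1^{i\ell}>w_2^{i\ell}$. Hence (2.3) gives
$$\log\|g_{i\ell}\|=-\frac{2(m+1)U}{r-1}\,r^i+O(i+1).$$
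Since $\|g_{k+1}\|\le\kappa\|g_k\|$, the intermediate iterates are bounded above in terms of $g_{i\ell}$ and below in terms of $g_{(i+1)\ell}$. This proves (ii).

For (S), use reflection, exchange $w_1$ and $w_2$, and note that $-v-\varphi(v)=-2\max\{v,0\}+O(1)$. ∎

The assumptions of Theorem 2.2 exclude only a null set of initial points. For instance, $m=2$ and $m=5$ give superlinear convergence from almost every point, while $m=3$ and $m=4$ do not.

## 3. Three or more eigenvalues.

Let $p\ge3$, and call the indices $1<i<p$ *interior*. For these indices define
$$E_i^k=\frac{w_i^k}{\sqrt{w_1^kw_p^k}},\qquad E_k=\sum_{1<i<p}E_i^k .$$
Zero interior weights are allowed. From (2.1),
$$E_i^{k+1}=\frac{(\xi_i-\beta_k)^2}{1-\beta_k^2}\,E_i^k,\qquad a_k=\frac{2\sinh u_k+\sum_{1<i<p}\xi_iE_i^k}{2\cosh u_k+E_k}.\tag{3.1}$$

We first show that the cycles of Theorem 2.2(i) persist in every dimension. For $m=0$ this is the classical stability of the zigzag [1, 10].

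**LEMMA 3.1.** *Use (L), and let $m\ge0$ be such that $r=1$. For $U>0$, let $\bar\beta_0,\dots,\bar\beta_{\ell-1}$ be the values of $\beta_k$ in the planar cycle $u_k=Uz_k$. Put $P(\xi)=\prod_k|\xi-\bar\beta_k|$, and assume that $P(\xi_i)<P(1)$ for all interior $i$.*

*Then for every $\varepsilon>0$ there is $\delta>0$ with the following property. If $|u_0+U|<\delta$ and $E_0<\delta$, then $E_k\to0$ and $u_{i\ell}\to-U'$ with $|U'-U|<\varepsilon$. The factor is that of the planar cycle with parameter $U'$.*

*Proof.* Periodicity gives $P(-1)=P(1)$. By (3.1), $v_k=u_k+O(E_k)$ when $u_k$ is bounded and $E_k$ is small. The minimum is a Lipschitz function of its arguments. So, for $u_0$ near $-U$ and $E_0$ small, induction on $k\le\ell$ gives
$$E_k=O(E_0),\qquad u_k=|u_0|z_k+O(E_0),\qquad v_k=|u_0|z_k+O(E_0).$$
In particular $u_\ell=u_0+O(E_0)$, and $\ell$ is a record by Lemma 2.2.

Over these $\ell$ steps, $E_i$ is multiplied by a number close to $P(\xi_i)^2/P(1)^2<1$. Hence $E_\ell\le\tau E_0$, with $\tau<1$ uniform in a neighborhood of $(u_0,E_0)=(-U,0)$. Restart and repeat. The total displacement of $u_{i\ell}$ is $O(\delta)$, so for small $\delta$ we never leave that neighborhood, and $u_{i\ell}$ converges. Finally, $\|g_k\|^2/w_1^k$ is bounded, so (2.1) gives the factor. ∎

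As $U\to0$, $P(\xi)\to|\xi|^\ell$, and the hypothesis of the lemma holds. Thus, if $m$ or $m+1$ is a square, every spectrum admits open sets of initial points with factors arbitrarily close to $c$.

For the other values of $m$, the balanced state $u=0$ repels in the plane, and one would expect the iteration to escape from it. Our main result shows that an interior eigenvalue can prevent this.

**THEOREM 3.1.** *Let $p\ge3$ and*
$$\sigma_2-\sigma_1\le\min\Big\{\sigma_p-\sigma_{p-1},\ \frac{\sigma_p-\sigma_1}{20}\Big\}.\tag{3.2}$$
*There is a nonempty open set of initial points, independent of $m$, on which (L) has the following properties for every $m\ge1$. The steplengths converge monotonically to $2/(\sigma_1+\sigma_p)$, and*
$$\lim_{k\to\infty}\|g_k\|/c^k\quad\text{exists and is finite and positive.}$$
*The same holds for (S) if the two gaps $\sigma_2-\sigma_1$ and $\sigma_p-\sigma_{p-1}$ are exchanged in (3.2).*

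*Proof.* Consider (L). Put $q=-\xi_2$, $\theta=q^2$, and $\eta=1/\theta-1$. By (3.2),
$$0.9\le q<1,\qquad 0<\eta\le19/81,\qquad |\xi_i|\le q\quad\text{for all interior }i.$$
For $w_2^k>0$ define
$$e_k=\tfrac12q(1-\theta)E_2^k,\qquad H_k=\sum_{2<i<p}E_i^k/E_2^k,\qquad y_k=\frac{2v_k}{e_k}-1 .$$
Below, the implied constants and the required smallness of $\delta$ depend only on the spectrum.

*Step 1: one iteration.* Suppose that $e_k,H_k\le\delta$ and $|v_k|,|v_{\nu(k)}|\le2e_k$. We claim that
$$e_{k+1}=\theta e_k(1+O(e_k)),\qquad H_{k+1}\le H_k(1+O(e_k)),\tag{3.3}$$
$$v_{k+1}=v_k-2v_{\nu(k)}+e_k+O(\delta e_k).\tag{3.4}$$
The relations (3.3) follow from (3.1), since $\beta_k=O(e_k)$ and $|\xi_i|\le q$. Next, $E_k$ and $E_{k+1}$ are $O(e_k)$. The formula for $a_k$ in (3.1) shows that $u_k=O(e_k)$, and then $u_{k+1}=O(e_k)$ by (2.2). Expanding the same formula, we obtain
$$v_j=u_j-\tfrac12qE_2^j+O(\delta e_k),\qquad j=k,\ k+1.$$
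Subtract these two relations and use (2.2) and (3.3). This gives (3.4).

*Step 2: an invariant interval.* Let
$$Y=[-\eta/4,\ 1.01\,\eta].$$
Suppose that $k$ is a record, that $y=y_k\in Y$, and that $e_k,H_k\le\delta$. We show that $k+1$ or $k+2$ is a record at which $y$ again lies in $Y$. Since $v_k=e_k(1+y)/2$, formula (3.4) gives
$$v_{k+1}=e_k\Big(\frac{1-y}2+O(\delta)\Big),\qquad v_{k+1}-v_k=e_k(-y+O(\delta)).$$

If $v_{k+1}\le v_k$, then $k+1$ is a record and $y\ge-O(\delta)$. By (3.3),
$$y_{k+1}=\eta-y/\theta+O(\delta).\tag{3.5}$$
The map $y\mapsto\eta-(1+\eta)y$ sends $[0,1.01\eta]$ onto $[-(0.01+1.01\eta)\eta,\ \eta]$. This interval lies in the interior of $Y$, because $0.01+1.01\eta<0.247$. Hence $y_{k+1}\in Y$ for small $\delta$.

If $v_{k+1}>v_k$, then $y\le O(\delta)$. Since $m\ge1$ and $k$ is a record, the next step reuses $v_k$. Step 1 applies at time $k+1$, with $2\delta$ in place of $\delta$, and gives
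$$v_{k+2}=e_k\Big(\theta-\frac12-\frac{3y}2+O(\delta)\Big),\qquad v_{k+2}-v_k=e_k(\theta-1-2y+O(\delta)).$$
Now $\theta-1-2y\le\eta(\tfrac12-\theta)<0$. So $v_{k+2}<v_k$ for small $\delta$, and $k+2$ is a record. Moreover,
$$y_{k+2}=-\eta^2-3y/\theta^2+O(\delta).\tag{3.6}$$
The map $y\mapsto-\eta^2-3(1+\eta)^2y$ sends $[-\eta/4,0]$ onto
$$\big[-\eta^2,\ (\tfrac34+\tfrac12\eta+\tfrac34\eta^2)\,\eta\big].$$
This interval lies in the interior of $Y$, because $\eta<1/4$. Hence $y_{k+2}\in Y$ for small $\delta$.

*Step 3: induction.* Fix $\delta$ so small that Step 2 holds and that (3.3) gives $e_{k+1}\le\frac12(1+\theta)e_k$. Choose $\delta_0\le\delta/2$ so small that, when $e_0<\delta_0$, the product of all the factors $1+O(e_k)$ in (3.3) is at most 2. Let $W$ be the set of nonnegative weight vectors satisfying
$$w_1,w_2,w_p>0,\qquad e<\delta_0,\qquad H<\delta_0,\qquad y\in\operatorname{int}Y.$$
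This set is relatively open in the nonnegative orthant. It is nonempty: for fixed $E_i$, the quantity $v$ takes every real value as $u$ varies. The initial points whose weights lie in $W$ therefore form a nonempty open set.

Start at such a point. Time $0$ is a record. By induction, Step 2 applies at every successive record, with $e_k$ decreasing geometrically and $H_k\le2\delta_0$. Consequently $\{\beta_k\}$ is nonincreasing, $\sum|\beta_k|<\infty$, $u_k\to0$, and $E_k\to0$. By (2.1), the steplengths converge monotonically to $2/(\sigma_1+\sigma_p)$, and
$$w_1^{k+1}/w_1^k=c^2(1+O(|\beta_k|)),\qquad \|g_k\|^2/w_1^k\to2.$$
This proves the assertion for (L).

For (S), reflection shows that $\{\beta_k\}$ is nondecreasing and absolutely summable, with $u_k\to0$ and $E_k\to0$. The last display applies unchanged. ∎

The trap is not an attracting fixed point. The two branches (3.5) and (3.6) are expanding, with slopes $-1/\theta$ and $-3/\theta^2$. The decay of the second component makes the steplengths drift upward, and a single reuse of a steplength folds any growing oscillation back into $Y$. For example, take $A=\operatorname{diag}(1,2,21)$ and $m=2$. Strategy (L) is superlinear from almost every point of each coordinate plane through the solution, yet it has the worst possible factor $10/11$ on an open subset of $R^3$.

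We now exhibit open sets on which steepest descent is substantially faster.

**THEOREM 3.2.** *Assume (3.2). Suppose that $s=\xi_h\in(0,1)$ for some interior $h$, and that $t=2s/(1+s^2)$ satisfies*
$$2t^2<1+\xi_i^2\qquad\text{for all interior }i.\tag{3.7}$$
*For every $\varepsilon>0$ there is a nonempty open set of initial points on which (L) has factor $c$ for every $m\ge1$, while steepest descent has factor within $\varepsilon$ of $c(t)<c$. The reflected statement holds for (S).*

*Proof.* Choose $\bar w\in W$ supported on $\{1,2,p\}$, with $\bar w_1\bar w_p=1$ and $e$ small. As $e\to0$, we have $(\bar w_1,\bar w_2,\bar w_p)\to(1,0,1)$. For small $d>0$, put $a=s+d$ and
$$Q=\sum_{i\in\{1,2,p\}}\frac{\bar w_i}{(\xi_i-a)^3}.$$
Then $Q$ is close to $(1-s)^{-3}-(1+s)^{-3}>0$. Take $x_0$ with weights
$$w_i^0=\frac{\bar w_i}{(\xi_i-a)^4}\quad(i=1,2,p),\qquad w_h^0=\frac Qd,$$
and all other weights zero. Since $\sum_iw_i^0(\xi_i-a)=0$, we have $a_0=a$.

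Both methods take the same first step. Up to a common factor, the new weights are $\bar w_i/(\xi_i-a)^2$ for $i=1,2,p$, and $Qd$ for $i=h$. By taking first $e$ and then $d$ small, we make $E_1$ arbitrarily small and $a_1$ arbitrarily close to
$$\frac{(1-s)^{-2}-(1+s)^{-2}}{(1-s)^{-2}+(1+s)^{-2}}=t>s .$$

For steepest descent, the planar cycle with values $\pm t$ has $P(\xi)=|\xi^2-t^2|$. So (3.7) is the hypothesis of Lemma 3.1 with $m=0$. We apply that lemma at $x_1$, after reflection, and find a factor within $\varepsilon$ of $c(t)$.

Strategy (L) reuses $a_0$, because $a_1>a_0$. Its weights at time 2 are proportional to $\bar w$ with an additional weight $Qd^3$ at the index $h$. They lie in $W$ for small $d$. Also $a_2<a_0<a_1$, so time 2 is a record. By restart, the proof of Theorem 3.1 applies from $x_2$, and the factor is $c$.

All the conditions imposed at times 1 and 2 are open and depend continuously on $x_0$. They therefore hold in a neighborhood of $x_0$. Reflection gives the statement for (S), since $c(t)$ is even. ∎

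### 3.1. A two point boundary value problem.

The matrix of [7, Table 3.1] is a multiple of $\operatorname{tridiag}(-1,2,-1)$, with $n=1000$. For this family,
$$\xi_i=-\frac{\cos(i\pi/(n+1))}{\cos(\pi/(n+1))},\qquad K^2-1=\tan^2\frac{\pi}{n+1}.$$
The spectrum is symmetric and $\xi_2\le-0.9$ for $n\ge12$. Hence Theorem 3.1 applies to both (L) and (S) for all such $n$.

For $n=1000$, consecutive $\xi_i$ differ by less than $0.0032$, so one of them lies in $(0.41,0.414)$. With this $s$ we get $0.4927<t^2<1/2$, and (3.7) holds. As the tolerance tends to zero, the ratio of iteration counts is the inverse ratio of the logarithms of the factors. Since $K^2-1<10^{-5}$,
$$\frac{\log c(t)}{\log c}=\frac{\log\big(1+(K^2-1)/(1-t^2)\big)}{\log\big(1+(K^2-1)\big)}>1.97 .\tag{3.8}$$
Thus, for every $m\ge1$, each extremal strategy needs asymptotically more than 1.97 times as many iterations as steepest descent on a nonempty open set.

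This loss is nearly the largest possible for this matrix. By [1], the values $a_k$ of steepest descent approach a cycle $\pm t$, and its factor is $c(t)$. If no component is ever annihilated, then $2t^2\le1+\min_i\xi_i^2$, since otherwise some $E_i^k$ would grow by (3.1). The quotient in (3.8) is at most $1/(1-t^2)$. By Lemma 2.1, no strategy (1.1) started at such a point can lose more than a factor $2/(1-\min_i\xi_i^2)<2.0001$.

## 4. Preconditioned version.

Let $C$ be SPD, and consider
$$x_{k+1}=x_k-\lambda_C(x_{\nu(k)})\,C^{-1}g_k,$$
where $\lambda_C(x)$ is the exact line search steplength along $-C^{-1}g(x)$. The substitution $\tilde x=C^{1/2}x$ turns this into (1.1) for $C^{-1/2}AC^{-1/2}$. All our results therefore hold with the eigenvalues of $C^{-1}A$ and the norm $\|C^{-1/2}g\|$.

They also cover the generalized quotients of [7, (2.6)] with a fixed exponent $\rho(k)\equiv\rho$, because $A^{(\rho-3)/2}g_k$ is then a gradient sequence of (1.1).

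For (L) and (S), we use the fact that the window contains the quotient of the current gradient. Our results on these strategies do not cover windows delayed by one more iteration, as in [7, Algorithm 4.1], or switching rules such as those of [6].

## 5. Concluding remarks.

With two distinct eigenvalues a retard never worsens the convergence factor, by a parity argument. The extremal strategies are then superlinear from almost every point, except when $m$ or $m+1$ is a square. With more eigenvalues, a retard can make the method attain the worst possible factor on an open set, and be strictly slower than steepest descent there. This happens on the first test matrix of [7], and no value of $m\ge1$ avoids it.

The open sets that we construct are small, and we have run no numerical experiments. In particular, we have not proved that the random initial points of [7, Table 3.1] enter the trap, although the count reported there for (L) is consistent with that possibility. The constant $1/20$ in (3.2) is sufficient and is not claimed to be optimal. The size of the full basin of the trap, and the behavior of typical trajectories outside it for $p\ge3$, remain open.
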